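# The Cost of Comparing Misspecified Models under Covariate Shift, with an Application to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are usually compared by evaluating each one separately and reporting a few numbers. We ask whether this practice can be made robust to covariate shift. Suppose that some candidate is uniformly $\varepsilon$-close to the regression function and that the test-to-train density ratio is at most $C$. Amortila, Cao and Krishnamurthy showed that least squares can have test error $C\varepsilon^2$, while a pairwise tournament attains $O(\varepsilon^2)$. We prove that comparing candidates example by example is necessary, and we determine its cost. First, no score assigned to models one at a time improves on the factor $C$, even by a constant. With $k$ labels per covariate, the best factor is the value of a polynomial extremal problem and has order $C^{1/\lceil k/2\rceil}$. Our main result allows arbitrary reports and interaction: reducing the error to $A\varepsilon^2$ takes $\widetilde\Theta(C/(A^2\varepsilon^2))$ bits per model. The lower bound holds with two candidates and unlimited data, and it extends to offline reinforcement learning.

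## 1 Introduction

Empirical risk minimization (ERM), hold-out validation and benchmark leaderboards share a structure. Each model is evaluated without reference to its competitors, and only the results are compared. When the deployment distribution may differ from the training distribution, the usual response is to keep this structure and change what is reported, for instance to a tail loss, a calibration error, or a table of subgroup errors.

Amortila, Cao and Krishnamurthy (2024), henceforth ACK, identified a specific failure of ERM under such shifts. If the class is $\varepsilon$-misspecified in sup norm and density ratios are at most $C$, least squares can select a model with test error $C\varepsilon^2$, although one with error $\varepsilon^2$ is available. They call this *misspecification amplification*. Their remedy, disagreement-based regression (DBR), gives up the structure above. It compares each pair of models on the examples where those two models disagree.

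Was that necessary? ACK show that a few familiar alternatives fail, which leaves open that a better loss or a richer report would succeed. This paper determines how much must be known about two models jointly in order to choose between them.

### 1.1 Contributions

1. **Least squares is an optimal score.** Every rule that scores models separately has worst-case amplification at least $C$. We also find the exact optimal factor when each covariate has $k$ independent labels. Constant amplification requires $\Theta(\log C)$ labels per covariate.

2. **A tight trade-off between report length and robustness.** If the evaluator of each model may publish $B$ bits, with $B$ at least polylogarithmic, the optimal large-sample test error is
$$\widetilde\Theta\Big(\varepsilon^2+\min\big\{C\varepsilon^2,\ \varepsilon\sqrt{C/B},\ 1\big\}\Big).$$
The lower bound permits interaction, ensembling and unlabeled test data. The upper bound is a sketched version of DBR that uses none of these.

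3. **Offline reinforcement learning.** The same lower bound applies to choosing between two value functions. Evaluating each candidate off-policy and keeping the better estimate can therefore amplify misspecification where a tournament does not.

## 2 Evaluating misspecified models under covariate shift

We use the setting of ACK. Fix $\varepsilon\in(0,1]$ and $C>1$. An *$(\varepsilon,C)$-instance* consists of distributions $\mathcal D_{\rm train},\mathcal D_{\rm test}$ on $\mathcal X\times[-1,1]$ and a finite class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ such that:

- both distributions have the regression function $f^\star(x)=\mathbb E[y\mid x]$;
- the test marginal on $\mathcal X$ has density at most $C$ with respect to the training marginal;
- some $\bar f\in\mathcal F$ satisfies $\|\bar f-f^\star\|_\infty\le\varepsilon$.

Given $n$ i.i.d. training examples $D_n$, we want to make $R_{\rm test}(\hat f)=\mathbb E_{\rm test}(\hat f(x)-f^\star(x))^2$ small. DBR returns
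$$\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\sum_{i=1}^n \mathbf 1\{|f(x_i)-g(x_i)|\ge3\varepsilon\}\big[(f(x_i)-y_i)^2-(g(x_i)-y_i)^2\big].$$
With probability $1-\delta$, its test error is at most $17\varepsilon^2+O(C\log(|\mathcal F|/\delta)/n)$ (ACK, Corollary 2.1).

All procedures below may know $\varepsilon$ and $C$. In our lower bounds the labels are $\pm1$ and the training marginal is known to be uniform on $[0,1]$. The symbols $\lesssim,\gtrsim$ hide universal constants, and $\widetilde\Theta$ also hides factors polylogarithmic in $C$, $1/\varepsilon$ and $|\mathcal F|$.

### 2.1 Misspecification amplification for every score

**Definition 2.1.** A *score* is any measurable real-valued map $S(f,D_n,\omega)$, where $\omega$ is a random seed. It selects the $\hat f\in\mathcal F$ with the smallest value. Ties are broken by an order that may depend on $(D_n,\omega)$. Neither $S$ nor this order depends on $\mathcal F$.

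A score may inspect $f$ everywhere and has unlimited precision. The definition covers regularized ERM with any loss, distributionally robust objectives, and calibration errors over any fixed collection of groups.

In this subsection each covariate comes with $k\ge1$ conditionally independent labels, so the usual setting is $k=1$. Define
$$A_m(C)=\inf\Big\{t+C\max_{|u|\le1}p(u)\ :\ t\in\mathbb R,\ \deg p\le 2m,\ p(v)\ge(v^2-t)_+\ \ \forall v\in\mathbb R\Big\},\tag{1}$$
where $p$ ranges over real polynomials.

**Theorem 2.1 (Optimal scores).** *Let $m=\lceil k/2\rceil$ and $\eta\in(0,1)$.*

*(a) There are $\varepsilon_0>0$ and $L<\infty$, depending only on $(k,C,\eta)$, with the following property. For every $\varepsilon\le\varepsilon_0$, every $n$ and every score, some $(\varepsilon,C)$-instance with $|\mathcal F|\le L$ satisfies*
$$\mathbb P\big[R_{\rm test}(\hat f)\ge(A_m(C)-\eta)\varepsilon^2\big]\ge1-\eta .$$
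*For $k=1$ one can take $\varepsilon_0=1/\lceil\sqrt C\rceil$.*

*(b) On every $(\varepsilon,C)$-instance, ERM with a suitable polynomial loss satisfies, with probability $1-\delta$,*
$$R_{\rm test}(\hat f)\le(A_m(C)+\eta)\varepsilon^2+O_{k,C,\eta,\varepsilon}\big(\sqrt{\log(2|\mathcal F|/\delta)/n}\big).$$

*(c) $A_1(C)=C$, and $C^{1/m}/8\le A_m(C)\le C^{1/m}$ for all $m$.*

Since $L$ does not depend on $n$, DBR has error $17\varepsilon^2+o(1)$ on the instances in part (a) as $n\to\infty$.

**Two models that look the same.** The case $k=1$ rests on the following example. Let $M=\lceil\sqrt C\rceil$. Draw an integer $a$ with $\mathbb P[a=j]=(M-|j|)_+/M^2$, let $\theta=a\pm1$ with a fair sign, and put
$$b=\theta\,\mathbf 1\{|\theta|<M\}.\tag{2}$$
The random step changes the law of $a$ only by moving mass $1/M^2$ from $0$ to $\pm M$, and (2) moves that mass back. Hence $a$ and $b$ have the same law. Also $\mathbb E[\theta\mid a]=a$ and $\mathbb E[\theta\mid b]=b$.

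Take $f^\star=\varepsilon\theta$. The predictors $\varepsilon a$ and $\varepsilon b$ then have the same joint law with the label, and both are perfectly calibrated. The first always errs by $\varepsilon$. The second errs by $M\varepsilon$ on a set of mass $1/M^2$, which a shift turns into error $C\varepsilon^2$. Appendix A.2 converts this example into a lower bound for all scores.

### 2.2 Main result: The cost of comparison

A single score is a restrictive report. We now allow reports of any form and limit only their length.

**Definition 2.2.** In an *evaluation protocol*, each $f\in\mathcal F$ is known to its own evaluator. All evaluators see $D_n$ and a shared seed. They write bits on a public board, and the board, data and seed determine who writes next. The *cost* is the largest number of bits that one evaluator can write. At the end, the board, data and seed determine a combining rule $\Phi$, and the output is $\hat f(x)=\Phi(x,(f(x))_{f\in\mathcal F})$.

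Selecting a model is one combining rule, and averaging models is another.

**Theorem 2.2 (Main result).**

*(a) For all $n,B\ge1$ and every protocol of cost $B$, there is an $(\varepsilon,C)$-instance with $|\mathcal F|=2$ on which, with probability at least $1/3$,*
$$R_{\rm test}(\hat f)\gtrsim\varepsilon^2+\min\big\{C\varepsilon^2,\ \varepsilon\sqrt{C/B},\ 1\big\}.$$
*This remains true if the evaluators also see $n$ unlabeled test points.*

*(b) Let $\lambda\in[\varepsilon,1]$, $\delta\in(0,1)$ and $\ell=\log(5|\mathcal F|/\delta)$. There is a non-interactive protocol of cost*
$$O\Big(\frac{n\varepsilon^2+\ell}{\lambda^2}\,\log^2\frac{2n|\mathcal F|}{\lambda\delta}\Big)$$
*that selects $\hat f\in\mathcal F$ with $R_{\rm test}(\hat f)\lesssim\lambda^2+C\ell/n$ with probability $1-\delta$.*

**Corollary 2.1.** *There is a universal $K$ such that the following holds for $K\le A\le\min\{C,\varepsilon^{-2}\}/K$. With unlimited data, the least cost at which $R_{\rm test}(\hat f)\le A\varepsilon^2$ can be guaranteed with probability $3/4$ is $\widetilde\Theta\big(C/(A^2\varepsilon^2)\big)$.*

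Indeed, in this range part (a) forces $A\varepsilon^2\gtrsim\varepsilon\sqrt{C/B}$. For the upper bound, apply part (b) with $\lambda^2=A\varepsilon^2/K$ and $n=\lceil C\ell/\lambda^2\rceil$.

**Full robustness requires full disclosure.** DBR reaches error $O(\varepsilon^2)$ from about $C/\varepsilon^2$ examples. By Corollary 2.1, every protocol with this error needs $\Omega(C/\varepsilon^2)$ bits. Up to logarithms, nothing is cheaper than publishing each model's prediction on each of those examples.

**Short reports are no better than squared loss.** Least squares attains error $O(C\varepsilon^2)$ with a logarithmic number of bits. Reports of up to $1/(C\varepsilon^2)$ bits improve on it by at most a constant factor, whatever metrics they contain.

## 3 Proof of Theorem 2.2

This section proves part (a), and part (b) is in Appendix A.1. We first construct two indistinguishable-looking worlds, in each of which a different candidate is accurate. We then decompose their difference into weak correlations on $2\times2$ rectangles. The last two steps bound what a protocol can learn from these rectangles.

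Let $M\ge2$ be a power of two with $M^2\le C/10$ and $M\varepsilon\le1/8$.

**Step 1: Two worlds.** Consider the dyadic subintervals of $[0,M]$ with integer endpoints. Call those of length one *unit* and the other $M-1$ *long*. Define a distribution $q$ on $\{0,\dots,M\}^2$ as follows.

- For each long interval $[u,w]$, the pairs $(u,w)$ and $(w,u)$ each have mass $1/C$.
- The remaining mass is split equally among the $3M+1$ pairs with $|a-b|\le1$. Each receives mass $q_0\ge1/(4M)\ge5/C$.

Write $E_{[u,w]}=\delta_{(w,u)}-\delta_{(u,w)}$. For $s\in\{-1,0,1\}$, define
$$J=\sum_{I\text{ long}}\frac{|I|}{2C}\Big(E_I-\sum_{e\subset I,\ e\text{ unit}}E_e\Big),\qquad \theta_s(a,b)=\frac{a+b}2+s\,\frac{J(a,b)}{q(a,b)}.$$
On the endpoint pairs of long intervals, $\theta_1=a$ and $\theta_{-1}=b$. If $|a-b|=1$, then $|J|/q\le(M/C)\cdot4M\le1/2$, so $\theta_s$ lies between $a$ and $b$. On the diagonal $J=0$. Thus $|\theta_1-a|\le1$ and $|\theta_{-1}-b|\le1$ throughout the support of $q$.

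Split $[0,1]$ into $N$ equal cells. Draw a fair sign $s$ and, independently for each cell, a pair $(a,b)\sim q$. On that cell put
$$f_1=\varepsilon a,\qquad f_2=\varepsilon b,\qquad f^\star=\varepsilon\theta_s(a,b).$$
The test marginal is uniform on the *test cells*, those with $\{a,b\}=\{0,M\}$. Their expected fraction is $2/C$.

Let $N\to\infty$ with $n$ fixed. With probability $1-o(1)$, this is an $(\varepsilon,C)$-instance, the $x_i$ lie in distinct cells, and those cells have test mass $o(1)$. At a loss of $o(1)$ in probability, we may therefore assume that the cells of the $x_i$ are distinct and that the unlabeled points are drawn from the other test cells.

Collect in $\omega$ the seed, the covariates, the unlabeled points and the pairs on all unsampled cells. The law of $\omega$ does not depend on $s$, and $\omega$ is independent of the sampled triples $(a_i,b_i,y_i)$. These triples are i.i.d. with law
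$$P_s(a,b,y)=\tfrac12\,q(a,b)\Big(1+y\varepsilon\frac{a+b}2\Big)+\tfrac12\,sy\varepsilon\,J(a,b).\tag{3}$$

Fix $\omega$. What remains is a deterministic two-party protocol with inputs $\mathbf a=(a_i)$ and $\mathbf b=(b_i)$ and public labels $\mathbf y$. Its transcript $\Pi$ has at most $2B$ bits. Given $\mathbf y$, the inputs that produce a given transcript form a product set. We will show that
$$D\big(P_s^{\Pi,\mathbf y}\,\big\|\,P_0^{\Pi,\mathbf y}\big)\lesssim M^4\varepsilon^2B/C\qquad\text{for }s=\pm1.\tag{4}$$

**Step 2: Decomposition into rectangles.** For a long interval $I=[u,w]$ with midpoint $v$, let
$$R_I=\{u,v\}\times\{v,w\},\qquad \chi_I=(\delta_u-\delta_v)\otimes(\delta_v-\delta_w).$$
Let $\top$ denote exchange of the two coordinates. Expanding gives $\chi_I-\chi_I^\top=E_{[u,w]}-E_{[u,v]}-E_{[v,w]}$. Telescoping over the dyadic tree then gives
$$J=\sum_{I\text{ long}}c_I(\chi_I-\chi_I^\top),\qquad c_I=\sum_{I'\supseteq I}\frac{|I'|}{2C}\le\frac MC .$$

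For each $y$, the first term of (3) is at least $q/4$. Allocate mass from this term as follows:

- mass $1/(8C)$ to each point of each *rectangle* $R_I$ and $R_I^\top$;
- mass $q_0/16$ to each point of each *square* $\{j,j+1\}^2$;
- the remainder to singletons.

This is possible because every pair lies in at most two rectangles and two squares, and squares contain only pairs of $q$-mass $q_0$. Attach the multiples of $\chi_I$ and $\chi_I^\top$ in the second term of (3) to $R_I$ and $R_I^\top$.

We have written $P_s$ as a mixture. Let $W$ name the component, which the protocol does not see. The law of $(W,y)$ does not depend on $s$, and for each value of $y$:

- Each rectangle has joint probability $1/(2C)$ with $y$. On it, $a$ and $b$ are uniform bits with correlation $\rho$, where $|\rho|\le4M\varepsilon\le1/2$, and $\rho=0$ if $s=0$.
- Each square has joint probability $q_0/4\ge1/(16M)$ with $y$. On it, $a$ and $b$ are independent uniform bits.

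**Step 3: Reduction to one example.** Fix $s=\pm1$ and compute all information quantities under $P_s$. Let $T_i=(W_i,y_i)$ and $T=(T_i)_{i\le n}$.

Given $T$, the law $P_0$ of $(\mathbf a,\mathbf b)$ is the product of the two marginals of $P_s$. It remains a product law after conditioning on $\Pi$. The divergence of a joint law from any product law is at least its mutual information. The chain rule therefore gives the inequality of Hadar et al. (2019),
$$D\big(P_s^{\Pi,T}\|P_0^{\Pi,T}\big)\le I(\mathbf a;\mathbf b\mid T)-I(\mathbf a;\mathbf b\mid\Pi,T).$$
Put $Z_i=(\Pi,T_{-i},a_{<i},b_{>i})$. By the chain rule,
$$I(\mathbf a;\mathbf b\mid\Pi,T)=\sum_iI(a_i;\mathbf b\mid\Pi,T,a_{<i})\ge\sum_iI(a_i;b_i\mid Z_i,T_i).$$
Hence
$$D\big(P_s^{\Pi,\mathbf y}\|P_0^{\Pi,\mathbf y}\big)\le\sum_i\big[I(a_i;b_i\mid T_i)-I(a_i;b_i\mid Z_i,T_i)\big].\tag{5}$$

Since the examples are independent,
$$I(a_i;Z_i\mid b_i,T_i)=I(a_i;\Pi\mid a_{<i},b_{\ge i},T)\le I(a_i;\Pi\mid a_{<i},\mathbf b,T).$$
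These terms sum to at most $H(\Pi\mid T)\le2B$. The same argument, with the indices in reverse order, applies to $\mathbf b$. Thus
$$\sum_i\big[I(a_i;Z_i\mid b_i,T_i)+I(b_i;Z_i\mid a_i,T_i)\big]\le4B.\tag{6}$$

Given $(T,a_{\le i},b_{\ge i})$, the remaining inputs $a_{>i}$ and $b_{<i}$ are independent. Since transcripts correspond to product sets,
$$\mathbb P[Z_i=z\mid a_i=a,\ b_i=b,\ T_i]=\phi_z(a)\psi_z(b).$$
The nonnegative factors depend on $(i,y_i)$ but not on $W_i$. For fixed $(i,y_i)$, define the unit vectors $\Gamma_{ab}=\big(\sqrt{\phi_z(a)\psi_z(b)}\big)_z$ for all $a,b\in\{0,\dots,M\}$.

**Step 4: The squares control the rectangles.** For a unit interval $e=[j,j+1]$, let $h_e=\|\Gamma_{jj}-\Gamma_{j+1,j+1}\|$.

Recall that $D(P\|Q)\ge\|\sqrt P-\sqrt Q\|^2$. It follows that a uniform bit with output laws $P,Q$ has mutual information at least $\frac14\|\sqrt P-\sqrt Q\|^2$ with the output. Conditionally on the square of $e$, the summand in (6) is therefore at least
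$$\tfrac18\big(\|\Gamma_{jj}-\Gamma_{j+1,j}\|^2+\|\Gamma_{j+1,j}-\Gamma_{j+1,j+1}\|^2\big)\ge h_e^2/16.$$
Each square has probability at least $1/(16M)$, so
$$\sum_{i}\sum_{y_i}\sum_eh_e^2\lesssim MB.\tag{7}$$

We next use the path argument of Bar-Yossef et al. (2004). For $a,b\in I$, the triangle and Cauchy–Schwarz inequalities give $\|\Gamma_{aa}-\Gamma_{bb}\|^2\le|I|\sum_{e\subset I}h_e^2$. By AM–GM,
$$\langle\Gamma_{aa},\Gamma_{ab}\rangle+\langle\Gamma_{ba},\Gamma_{bb}\rangle=\sum_z(\phi_z(a)+\phi_z(b))\sqrt{\psi_z(a)\psi_z(b)}\ge2\langle\Gamma_{aa},\Gamma_{bb}\rangle,$$
which implies $\|\Gamma_{ab}-\Gamma_{aa}\|^2\le2\|\Gamma_{aa}-\Gamma_{bb}\|^2$. Consequently,
$$\operatorname{diam}^2\{\Gamma_{ab}:a,b\in I\}\lesssim|I|\sum_{e\subset I}h_e^2.\tag{8}$$

The next lemma bounds the contribution of one rectangle to (5). It is a Hellinger version, with unspecified constant, of the symmetric data processing inequality of Liu, Cuff and Verdú (2017).

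**Lemma 3.1.** *Let $(\sigma,\tau)\in\{\pm1\}^2$ have law $(1+\rho\sigma\tau)/4$ with $|\rho|\le1/2$. Suppose that $\mathbb P[Z=z\mid\sigma,\tau]=\phi_z(\sigma)\psi_z(\tau)$, and define $\Gamma$ as above. Then*
$$I(\sigma;\tau)-I(\sigma;\tau\mid Z)\lesssim\rho^2\operatorname{diam}^2\{\Gamma_{\sigma\tau}\}.$$

**Proof.** The posterior given $z$ is proportional to $(1+\alpha\sigma)(1+\beta\tau)(1+\rho\sigma\tau)$. Here $\alpha=\frac{\phi_z(1)-\phi_z(-1)}{\phi_z(1)+\phi_z(-1)}$, and $\beta$ is defined likewise from $\psi_z$. Let $G(\rho,\alpha,\beta)$ be the mutual information of this posterior.

On a neighborhood of $[-\frac12,\frac12]^3$, the function $G$ is smooth and nonnegative, and it vanishes at $\rho=0$. Hence $G/\rho^2$ extends smoothly. It is invariant under $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, so its gradient in $(\alpha,\beta)$ vanishes at $(0,0)$. Taylor's theorem gives
$$G(\rho,0,0)-G(\rho,\alpha,\beta)\lesssim\rho^2(\alpha^2+\beta^2).$$
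This bound also holds when $\max(|\alpha|,|\beta|)>1/2$, because $G\ge0$ and $G(\rho,0,0)\lesssim\rho^2$.

Finally, $\mathbb P[Z=z]\le\frac38\sum_{\sigma,\tau}\phi_z(\sigma)\psi_z(\tau)$ and $(x-x')^2/(x+x')\le2(\sqrt x-\sqrt{x'})^2$. Thus $\mathbb E\alpha^2\le\frac34\sum_\tau\|\Gamma_{1,\tau}-\Gamma_{-1,\tau}\|^2$, and symmetrically for $\beta$. ∎

Squares and singletons contribute at most zero to (5). The lengths of the long intervals containing a given $e$ sum to at most $2M$. By Lemma 3.1, (8) and (7), the right side of (5) is therefore
$$\lesssim\frac1C\,(M\varepsilon)^2\,M\sum_i\sum_{y_i}\sum_eh_e^2\lesssim\frac{M^4\varepsilon^2B}{C}.$$
This proves (4).

**Conclusion.** By (4) and Pinsker's inequality, there is a universal $c_0>0$ such that
$$B\le\frac{c_0C}{M^4\varepsilon^2}\ \Longrightarrow\ \text{every estimate of }s\text{ from }(\Pi,\mathbf y,\omega)\text{ errs with probability at least }3/8.\tag{9}$$

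On the unsampled test cells, the functions $\hat f,f_1,f_2$ are determined by $(\Pi,\mathbf y,\omega)$. There $|f_1-f_2|=M\varepsilon$, and $f^\star$ equals $f_1$ or $f_2$ according to $s$. Estimate $s$ by which of the two is closer to $\hat f$ in $L_2$ on these cells. Their test mass exceeds $1/2$, so an error implies $R_{\rm test}(\hat f)\ge M^2\varepsilon^2/8$. By averaging, for large $N$ some fixed instance has this error with probability at least $1/3$.

Let $r=\min\{C\varepsilon^2,\varepsilon\sqrt{C/B},1\}$. All three requirements on $M$ hold when $M^2\varepsilon^2\le c_1r$ for a small universal $c_1$. If some power of two $M\ge2$ qualifies, the largest one proves the theorem.

Otherwise $r\lesssim\varepsilon^2$. In that case take $\mathcal F=\{0,\varepsilon\}$, no shift, and $f^\star=\pm\varepsilon$ with independent signs on the cells. Given $\hat f$, each unsampled cell independently has mean squared error at least $\varepsilon^2$ with probability at least $1/2$. So $R_{\rm test}(\hat f)\ge\varepsilon^2/4$ with probability $1-o(1)$. ∎

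## 4 Application to offline reinforcement learning

**Setup and notation.** Consider a discounted MDP with Bellman optimality operator $\mathcal T$, initial distribution $d_0$ and expected return $J(\pi)$. The data are $n$ transitions whose state-action pairs are drawn from $\mu$. ACK make two assumptions on a class $\mathcal F$ of action-value functions.

- **Approximate realizability and completeness.** Some $\bar f\in\mathcal F$ has $\|\bar f-\mathcal T\bar f\|_\infty\le\varepsilon$, and every $\mathcal Tf$ with $f\in\mathcal F$ is within $\varepsilon$ of $\mathcal F$ in sup norm.
- **Concentrability.** The occupancy measures of the greedy policies of $\mathcal F$ have density at most $C$ with respect to $\mu$.

Their Theorem 4.1 gives asymptotic suboptimality $O(\varepsilon/(1-\gamma))$.

We give each $f\in\mathcal F$ to an evaluator, as in Definition 2.2. The evaluators know $\mu$, and they access $d_0$ through $n$ samples. The output policy may use the values of all candidates at the current state.

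**Theorem 4.1.** *There is a universal $K$ such that the following holds for $K\le A\le\min\{C,\varepsilon^{-2}\}/K$ and every $n$. Suppose that a protocol achieves $J(\pi^\star)-J(\hat\pi)\le\sqrt A\,\varepsilon$ with probability $3/4$ on every such problem with $|\mathcal F|=2$, two actions and $\gamma=1/2$. Then its cost is $\Omega(C/(A^2\varepsilon^2))$.*

**Proof.** Use the construction of Section 3 with $C/2$ in place of $C$, and let $M$ be the least power of two exceeding $16\sqrt A$.

The states are $x\in[0,1]$ and two absorbing states $\top,\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. From $x$, action $1$ leads to $\top$ with probability $(1+f^\star(x))/2$, and action $0$ does so with probability $(1+M\varepsilon/2)/2$. Otherwise the next state is $\bot$.

Let $d_0$ be the test marginal. Let $\mu$ be an equal mixture of the uniform distributions on $[0,1]\times\{0,1\}$ and $\{\top,\bot\}\times\{0,1\}$. Every occupancy measure then has density at most $C$. Define the candidates by $Q_j(x,1)=(1+f_j(x))/2$ and $Q_j=Q^\star$ elsewhere. Then $\mathcal TQ_j=Q^\star$ for both $j$, so the approximation assumptions hold.

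Transitions from pairs $(x,1)$ are the regression examples of Section 3, and the other transitions are independent of the instance. On a test cell the two actions differ in value by $M\varepsilon/4$, and changing $s$ exchanges their roles. Estimate $s$ by the world in which $\hat\pi$ loses less on the unsampled test cells. An error implies suboptimality at least $M\varepsilon/16>\sqrt A\,\varepsilon$. The claim follows from (9). ∎

In particular, when $C\varepsilon^2\le1$, selection by separately computed off-policy estimates of at most $1/(C\varepsilon^2)$ bits has worst-case suboptimality $\Omega(\sqrt C\,\varepsilon)$ for large $C$. This holds for every estimator.

## 5 Related work

**Losses and tournaments.** The closest work is ACK, whose lower bounds concern least squares, convex aggregation schemes and $L_\infty$ regression. Li, Han and Jun (2026) show that several specific losses fail to give $L_1$ oracle inequalities, while a pairwise estimator succeeds. Our bounds apply to all losses, scores and short reports. Aiyer et al. (2026) formalize scores for generative models and distinguish estimating a metric from comparing models by it. Tournaments also appear in offline model selection (Xie and Jiang, 2021). In forecast testing, Al-Najjar and Weinstein (2008) found a qualitatively similar gap between testing one forecaster and comparing two.

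**Communication complexity.** Our proof combines the correlation bound of Hadar et al. (2019) with the $\ell_\infty$ argument of Bar-Yossef et al. (2004). Composing Gap-Hamming with disjointness-type problems goes back to Woodruff and Zhang (2012). The new ingredients here are the signed measure $J$, which makes both worlds valid regression problems, and its dyadic decomposition, which yields the factor $M^4$ without logarithmic loss. The upper bound uses CountSketch (Charikar et al., 2002) and follows ACK's analysis of DBR.

**Repeated labels and moment matching.** Losses that use several labels per covariate were studied by Casalaina-Martin et al. (2017). The duality between moment matching and polynomial approximation is standard in functional estimation (Lepski et al., 1999). Our passage from equal laws to incorrect rankings uses the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen (2013).

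## 6 Discussion

The information needed to avoid misspecification amplification lies in the joint behavior of the candidates. Separate scores miss it, and exchanging it costs as much as disclosing predictions example by example. Repeated labels offer another route, at a price of $\Theta(\log C)$ labels per covariate.

Our lower bounds are distribution-free minimax statements. The hard instance depends on $n$ and has no smoothness that an evaluator could exploit. We have not optimized the class size in Theorem 2.1(a), the statistical term in Theorem 2.1(b), or the logarithms in Theorem 2.2(b). It would be useful to know the sharp sample complexity of scores with repeated labels, and which restrictions on the noise make separate evaluation sufficient.

## A Proofs for Section 2

### A.1 Sketched DBR: proof of Theorem 2.2(b)

Let $\xi_i=y_i-f^\star(x_i)$. If numbers $d_i$ depend only on the covariates and the seed, Hoeffding's lemma gives, with probability $1-e^{-\ell}$,
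$$2\sum_id_i\xi_i\le\tfrac14\sum_id_i^2+8\ell.\tag{10}$$

**Screening.** Each evaluator posts $\sum_i(f(x_i)-y_i)^2$, rounded to the nearest integer. A model *survives* if its number is within $\frac54n\varepsilon^2+16\ell+1$ of the smallest.

Put $e_f=\sum_i(f(x_i)-f^\star(x_i))^2$. Apply (10) with both signs to every $f$. The loss of $f$ minus that of $f^\star$ then lies in $[\frac34e_f-8\ell,\ \frac54e_f+8\ell]$. Hence $\bar f$ survives, and all survivors satisfy $e_f\le K(n\varepsilon^2+\ell)$ for a universal $K$.

**Sketching.** Define a vector $v_f$ by
$$v_f(i,j)=\big(1-|f(x_i)/\lambda-j|\big)_+,\qquad i\le n,\quad j\in\mathbb Z,\ |j|\le1+1/\lambda.$$
Then $\|v_f-v_g\|^2\le2\lambda^{-2}\sum_i(f(x_i)-g(x_i))^2\le4(e_f+e_g)/\lambda^2$.

Each evaluator also posts a CountSketch of $v_f$, using shared hashes. Each of its $r$ rows sends the coordinates to $w$ random buckets and sums them with random signs. The counters are at most $n$ in absolute value, and are rounded to multiples of $1/16$.

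Before rounding, one row of the difference of two sketches estimates a coordinate of $v_f-v_g$ without bias and with variance at most $\|v_f-v_g\|^2/w$. The median over rows is thus within $2\|v_f-v_g\|/\sqrt w$ of the truth, except with probability $e^{-r/8}$. Rounding adds at most $1/16$. Choose
$$w\asymp(n\varepsilon^2+\ell)/\lambda^2,\qquad r\asymp\log\big(2n|\mathcal F|/(\lambda\delta)\big).$$
With probability $1-\delta/5$, all coordinates are then estimated within $1/8$ for all pairs with $e_f,e_g\le K(n\varepsilon^2+\ell)$. The cost is as stated.

**Decoding.** Process each unordered pair $\{f,g\}$ once. Call $i$ *decoded* if its estimated coordinates include one above $1/4$, at some $j$, and one below $-1/4$, at some $j'$. In that case put $\tilde f_i=\lambda j$ and $\tilde g_i=\lambda j'$.

For surviving pairs, $v_f(i,j)>0$ and $v_g(i,j')>0$, so these values are within $\lambda$ of $f(x_i)$ and $g(x_i)$. If $|f(x_i)-g(x_i)|\ge2\lambda$, the grid points nearest to the two predictions give true coordinates at least $1/2$ and at most $-1/2$, so $i$ is decoded.

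Let $H_{fg}$ consist of the decoded $i$ with $|\tilde f_i-\tilde g_i|\ge8\lambda$. It contains every $i$ with $|f(x_i)-g(x_i)|\ge10\lambda$. Define
$$\mathcal L(f;g)=\sum_{i\in H_{fg}}\big[(\tilde f_i-y_i)^2-(\tilde g_i-y_i)^2\big]=-\mathcal L(g;f).$$
The protocol selects $\hat f\in\arg\min_f\max_g\mathcal L(f;g)$, with $f$ and $g$ ranging over survivors.

**Analysis.** Take $g=\bar f$, and let $d_i=\tilde f_i-\tilde g_i$ on $H_{fg}$ and $d_i=0$ elsewhere. These numbers do not depend on the labels. For a survivor $f$ and $i\in H_{fg}$, we have $|\tilde g_i-f^\star(x_i)|\le2\lambda\le|d_i|/4$. The $i$th summand is therefore at least $d_i^2/2-2d_i\xi_i$. By (10),
$$\mathcal L(f;\bar f)\ge\tfrac14\sum_id_i^2-8\ell\qquad\text{for every survivor }f.$$

Antisymmetry gives $\max_g\mathcal L(\bar f;g)\le8\ell$. Hence $\mathcal L(\hat f;\bar f)\le8\ell$, and $\sum_id_i^2\le64\ell$ for $f=\hat f$. Writing $\Delta_f=(f-\bar f)^2\,\mathbf 1\{|f-\bar f|\ge10\lambda\}$, we obtain $\sum_i\Delta_{\hat f}(x_i)\le100\ell$.

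For each $f$, the multiplicative Chernoff bound gives $\mathbb E_{\rm train}\Delta_f\le\frac2n\sum_i\Delta_f(x_i)+8\ell/n$, except with probability $e^{-\ell}$. Therefore
$$R_{\rm test}(\hat f)\le2\varepsilon^2+200\lambda^2+2C\,\mathbb E_{\rm train}\Delta_{\hat f}\lesssim\lambda^2+C\ell/n.$$
The failure probabilities total at most $4|\mathcal F|e^{-\ell}+\delta/5=\delta$. ∎

### A.2 Analysis for scores: proof of Theorem 2.1

Fix integers $G,r\ge k$ and let $\Lambda=\{-G,\dots,G\}$. A law of $(\theta,a,b,z)$ on $\Lambda^3\times\{0,1\}$ is a *twin* if $|a-\theta|\le r$, $\mathbb Ez\le1/C$, and
$$\mathbb E\big[p(\theta)\,(\mathbf 1\{a\le v\}-\mathbf 1\{b\le v\})\big]=0\quad\text{for all }v\text{ and all polynomials with }\deg p\le k.\tag{11}$$
Its *value* is $C\,\mathbb E[z(b-\theta)^2]/r^2$. Example (2), with $z=\mathbf 1\{|\theta|=M\}$, is a twin of value $C$ for $k=r=1$ and $G=M$.

**Lemma A.1 (Repair).** *Let $\pi$ be a finite measure on $\Lambda^3\times\{0,1\}$. For $-G\le v<G$, choose $k+1$ consecutive points of $\Lambda$ that include $v$ and $v+1$, and let $p_{vj}$ be their Lagrange basis. Put*
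$$d_{vj}=\int p_{vj}(\theta)\,(\mathbf 1\{a\le v\}-\mathbf 1\{b\le v\})\,d\pi.$$
*Then (11) can be enforced by adding total mass $\sum_{v,j}|d_{vj}|$ on points with $z=0$ and $|a-\theta|\le k$.*

**Proof.** Add mass $|d_{vj}|$ at $(j,v+1,v,0)$ if $d_{vj}>0$, and at $(j,v,v+1,0)$ otherwise. This cancels $d_{vj}$ and changes no other coefficient. ∎

**Lemma A.2 (Reverse hypercontractivity; Mossel et al., 2013).** *Let $(\zeta_c,b_c)_{c\le N}$ be independent, finitely valued pairs. Suppose that $\mathbb P[b_c=v\mid\zeta_c]\ge\alpha\,\mathbb P[b_c=v]$ for some $\alpha\in(0,1)$. Then for every $h\ge0$,*
$$\mathbb E\log\mathbb E[h(b)\mid\zeta]\ge\alpha^{-1}\log\mathbb Eh(b)^\alpha.$$

**Proof.** By continuity we may assume $h>0$. Let $N=1$ and normalize $\mathbb Eh=1$. Write the conditional law of $b$ as $\alpha$ times its marginal plus $1-\alpha$ times another kernel. Jensen's inequality bounds the left side below by $\mathbb E\log(\alpha+(1-\alpha)h)$. We claim that
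$$\log u\ge\frac{t^\alpha-1}\alpha-\alpha(t-1),\qquad\text{where }u=\alpha+(1-\alpha)t.$$
The difference of the two sides vanishes at $t=1$ and has derivative $\frac{1-\alpha}u+\alpha-t^{\alpha-1}$. For $t\le1$ the derivative is nonpositive, since $t^{1-\alpha}\le u\le1$. For $t\ge1$ it is nonnegative, since $\frac{1-\alpha}u+\alpha\ge u^{\alpha-1}\ge t^{\alpha-1}$. Taking expectations and using $x-1\ge\log x$ proves the case $N=1$.

For the induction, let $b'=b_{<N}$ and $\tilde h(b',\zeta_N)=\mathbb E[h(b',b_N)\mid\zeta_N]$, with $b'$ held fixed. Apply in turn the inductive hypothesis, convexity of log-sum-exp, and the case $N=1$:
$$\alpha\,\mathbb E\log\mathbb E[h\mid\zeta]\ge\mathbb E_{\zeta_N}\log\mathbb E_{b'}\tilde h^\alpha\ge\log\mathbb E_{b'}e^{\alpha\mathbb E_{\zeta_N}\log\tilde h}\ge\log\mathbb Eh^\alpha.\qquad∎$$

**Lemma A.3 (Twins defeat scores).** *If there is a twin of value $A$, then Theorem 2.1(a) holds with $A$ in place of $A_m(C)$ and with $\varepsilon_0=r/G$.*

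**Proof.** We first perturb the twin. Add mass $\kappa$ at every point $(\theta,\theta,v,z)$ and apply Lemma A.1, which adds further mass $O(\kappa)$. Then add mass $\sqrt\kappa$ at $(0,0,0,0)$ and normalize. For small $\kappa$, the result is a twin of value above $A-\eta/2$ with $\mathbb Ez<1/C$. Moreover, $\mathbb P[b=v\mid\theta,z]\ge\alpha$ for all $v,\theta,z$ and some $\alpha>0$.

Put $\eta'=\eta/5$, $\beta=(\eta')^{1/(\alpha\eta')}$ and $L=1+\lceil\beta^{-1}\log(1/\eta')\rceil$. Independently on each of $N$ equal cells, draw $\zeta=(\theta,z)$. Given $\zeta$, draw $a$ and $L-1$ copies of $b$ independently from their conditional laws. Multiplying by $\varepsilon/r$ defines $f^\star$, $\bar f$ and $f_1,\dots,f_{L-1}$. Let the test density be $C$ on cells with $z=1$ and constant elsewhere.

As $N\to\infty$, the following hold with probability $1-o(1)$: the instance is valid, every $f_j$ has test error at least $(A-\eta)\varepsilon^2$, and the covariates lie in distinct cells.

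Condition on the seed and the data, with the covariates in distinct cells. The cells remain independent. The likelihood of $k$ labels is a polynomial of degree $k$ in $\theta$. By (11), therefore, $\bar f$ and each $f_j$ have the same conditional law $\nu$. The atoms of $\nu$ have mass at most $(1-\alpha)^N$. For large $N$, the order defined by the score thus has an initial segment $\mathcal A$ with $\eta'\le\nu(\mathcal A)\le2\eta'$.

Let $g=\mathbb P[f_1\in\mathcal A\mid\zeta_1,\dots,\zeta_N]$. Conditioning on the labels does not change the law of $b$ given $\zeta$, so Lemma A.2 gives $\mathbb E\log(1/g)\le\alpha^{-1}\log(1/\eta')$. By Markov's inequality, $g\ge\beta$ with probability at least $1-\eta'$. In that case some $f_j$ lies in $\mathcal A$, except with probability $(1-\beta)^{L-1}\le\eta'$. Meanwhile $\bar f\in\mathcal A$ has probability at most $2\eta'$.

The score therefore selects some $f_j$ with probability at least $1-4\eta'$. Averaging over the construction gives a fixed instance. ∎

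**Proof of part (a).** For $k=1$, apply Lemma A.3 to example (2). This gives the factor $C$, which equals $A_1(C)$ by part (c).

For general $k$, we construct twins with value arbitrarily close to $A_m(C)$ or larger. Consider finitely supported laws of $(U,V,z)$ on $(\mathbb Q\cap[-1,1])\times\mathbb Q\times\{0,1\}$. Let $\varphi(x_0,\dots,x_m)$ be the supremum of $\mathbb E[zV^2]$ subject to
$$\mathbb Ez=1/C+x_0,\qquad \mathbb EV^{2j}-\mathbb EU^{2j}=x_j\quad(1\le j\le m).$$
The function $\varphi$ is concave and at most $1+x_1$. The origin is interior to its domain, because $0<1/C<1$ and the curve $(u^2,\dots,u^{2m})$ has a full-dimensional convex hull. So $\varphi$ has a supergradient $(t,t_1,\dots,t_m)$ at the origin.

Put $Q(v)=\sum_jt_jv^{2j}$. The supergradient inequality for point masses reads
$$zv^2\le\varphi(0)+t(z-1/C)+Q(v)-Q(u).$$
By continuity it holds for all real $v$ and all $|u|\le1$. Hence $p=Q-\max_{[-1,1]}Q+\varphi(0)-t/C$ is feasible in (1), and $A_m(C)\le C\varphi(0)$.

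Take a law that nearly attains $\varphi(0)$, and multiply $(U,V)$ by an independent fair sign. Then $U$ and $V$ have equal moments through order $2m+1\ge k+1$. Choose $r\ge k$ so that $rU$ and $rV$ are integers, and let $R$ bound their absolute values. For large $T$, draw $\theta$ independently and uniformly from $\{-T,\dots,T\}$. Set $a=\theta+rU$, $b=\theta+rV$ and $G=T+R$.

The coefficients in Lemma A.1 are
$$d_{vj}=\frac1{2T+1}\sum_{|\theta|\le T}p_{vj}(\theta)\,F(v-\theta),\qquad F(i)=\mathbb P[rU\le i]-\mathbb P[rV\le i].$$
The function $F$ is supported in $[-R,R]$. For every polynomial $P$ of degree at most $k+1$, summation by parts gives
$$\sum_iF(i)\big(P(i+1)-P(i)\big)=\mathbb EP(rV)-\mathbb EP(rU)=0.$$
Thus $F$ annihilates all polynomials of degree at most $k$, and $d_{vj}=0$ when $|v|\le T-R$. For the at most $4R$ other values of $v$, we have $d_{vj}=O(1/T)$.

Repairing and normalizing gives a twin whose value tends to $C\,\mathbb E[zV^2]$ as $T\to\infty$. Lemma A.3 completes the proof. ∎

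**Proof of part (b).** Take $(t,p)$ within $\eta$ of the infimum in (1). The terms in $\theta^{2m}$ cancel in the following difference, so we can write
$$p\big((v-\theta)/\varepsilon\big)-p(-\theta/\varepsilon)=\sum_{j=0}^{2m-1}c_j(v)\,\theta^j.$$
Since $2m-1\le k$, we may use the bounded loss $\sum_jc_j(f(x))\,y^{(1)}\cdots y^{(j)}$. Its mean is $\mathbb E_{\rm train}\,p((f-f^\star)/\varepsilon)$ plus a term that does not depend on $f$.

By Hoeffding's inequality, a union bound and comparison with $\bar f$, the empirical minimizer satisfies
$$\mathbb E_{\rm train}\,p\big((\hat f-f^\star)/\varepsilon\big)\le\max_{[-1,1]}p+O_{p,\varepsilon}\big(\sqrt{\log(2|\mathcal F|/\delta)/n}\big).$$
Finally, $v^2\le t+p(v)$ and $p\ge0$ give $R_{\rm test}(\hat f)\le\varepsilon^2\big[t+C\,\mathbb E_{\rm train}\,p((\hat f-f^\star)/\varepsilon)\big]$. ∎

**Proof of part (c).** Let $s=C^{1/m}$. By AM–GM, $t=(1-1/m)s$ and $p(v)=v^{2m}/(ms^{m-1})$ are feasible in (1), with objective value $s$. So $A_m(C)\le C^{1/m}$. Lemma A.3 applied to example (2), together with part (b) as $n\to\infty$, gives $A_1(C)\ge C$.

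For the general lower bound, take a feasible pair $(t,p)$ and write $\beta=\max_{[-1,1]}p$ and $A=t+C\beta$. Since $\beta\ge(1-t)_+$, we have $A\ge1$, and $A\ge C$ if $t<0$. If $t\ge0$, then $t\le A$ and $\beta\le A/C$. Chebyshev's growth bound for polynomials gives $p(v)\le\beta(2|v|)^{2m}$ for $|v|\ge1$. At $v^2=2A$ we obtain
$$A\le2A-t\le p(v)\le(A/C)(8A)^m.$$
Hence $A\ge C^{1/m}/8$. ∎
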